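# Hash-Based Estimation of Divergence Measures from Drifting Streams with Optimal Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a one-pass, hash-based estimator of the current f-divergence between two data streams whose log-densities may change by $\Delta$ at every step. The densities are bounded, their common support is an arbitrary unknown subset of the $d$-dimensional cube, and only their ratio is assumed to be Hölder smooth, of order $s>d/4$. For $N\le 1/\Delta$ pairs of samples and $m\log N$ bits of memory, we prove that the minimax MSE is of order
$$
\frac1N+\Delta^{2/3}+\Big(\frac1{N^2m}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\Delta^2}{m}\Big)^{\frac{2s}{3s+d}} .
$$
The upper and lower bounds match up to constants, provided that $m\gtrsim\log^3N$ at the two values $s=d/3$ and $s=d/2$. The estimator takes constant worst-case time per sample. This improves the theorem of Noshad and Hero, which requires identically distributed samples, $d$ derivatives of both densities, and linear memory. Under drift, the optimal rate is attained by using longer histories at finer hashing scales. As a result, the rate $\Delta^{2/3}$ is attained with constantly many words of memory when $s>d/3$, and with sublinear memory when $s>d/5$.

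## 1 Introduction

The Kullback–Leibler, Hellinger and $\alpha$-divergences are standard ways to compare two sources of data. When the data arrive as streams, an estimator of such a quantity is judged by its error, its running time, its memory, and its ability to follow changes in the sources.

The error is well understood for i.i.d. samples from smooth densities on a known cube. There the threshold for the parametric MSE rate $O(1/N)$ is smoothness $d/4$ [2, 3]. Moon et al. [4] and Berrett and Samworth [5] obtain this rate with weighted kernel and nearest neighbor estimators. Nguyen et al. [6] require smoothness only of the density ratio, of order above $d/2$. Holzmann and Meister [7] recently proved the parametric rate and asymptotic normality under the same smoothness and a geometric condition on the support boundary.

Noshad and Hero [1] addressed running time. Their main theorem states that an ensemble of hash-based estimators has MSE $O(1/N)$ when both densities have $d$ derivatives (their abstract announces $d/2$). The estimator runs in time $O(N)$, and it has an online version intended for detecting changes in the divergence.

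Two difficulties remain. First, the guarantee in [1] assumes that the distributions never change. Drift has been studied in learning theory [11] and density estimation [12], where the usual remedy is a single window of recent samples. We know of no minimax result for divergences under drift. Second, the online estimator of [1] stores every sample. Memory constraints have been studied for testing and entropy estimation on finite alphabets [8, 9, 10].

In this paper we determine the minimax MSE as a joint function of sample size, drift and memory, and attain it with constant update time. The main observation is that the part of the divergence carried by scale $h$ has size $h^{2s}$ and changes by only about $\Delta h^s$ per step. Fine scales are expensive to estimate, but they can be estimated from older data. Our estimator therefore reads the stream from the finest scale to the coarsest, keeping only a few randomly chosen hash cells at a time.

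Several ingredients come from earlier work. Grid hashing is from [1], and the telescoping over scales is multilevel Monte Carlo [13]. We reduce bias by a Taylor expansion in independent estimates, as in [14], written as a polar form [15]. Our leverage bound extends the exchangeability argument of [16]. The lower bound combines the step-by-step information argument of [8], Fisher information bounds in the spirit of [18], and the variance increments used for the coin problem in [17].

## 2 Hash-Based Estimation

Let $g$ be infinitely differentiable on $(0,\infty)$, and let
$$
D_g(P\|Q)=\int g(dP/dQ)\,dQ .
$$
We observe pairs $(X_t,Y_t)$ for $t=1,\dots,N$. All variables are independent, with $X_t\sim P_t$ and $Y_t\sim Q_t$ on $[0,1)^d$. The target is $\theta=D_g(P_N\|Q_N)$.

**Definition (Stream class).** Fix $s>0$ and $K\ge2$. The class $\mathcal P(\Delta)$ consists of the streams such that, for every $t$:

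1. $P_t$ and $Q_t$ have densities bounded by $K$.
2. $dP_t/dQ_t$ has a version $r_t:[0,1)^d\to[1/K,K]$ whose derivatives up to order $\lceil s\rceil-1$ are bounded by $K$. Those of highest order are Hölder continuous with exponent $s+1-\lceil s\rceil$ and constant $K$.
3. $e^{-\Delta}P_t\le P_{t+1}\le e^{\Delta}P_t$ and $e^{-\Delta}Q_t\le Q_{t+1}\le e^{\Delta}Q_t$.

We assume $0\le\Delta\le1/N$. Longer streams are treated in Section 3. Constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $d,s,K,g$ and the parameter $\kappa$ below.

**Remark 1.** The setting of [1], rescaled to the cube, is contained in $\mathcal P(0)$. Suppose both densities are restrictions of $s$-Hölder functions to a common support, on which they lie in $[C_L,C_U]$. Compose these functions with a smooth map into $[C_L/2,2C_U]$ that fixes $[C_L,C_U]$. Their quotient then satisfies condition 2.

**Definition (One-pass estimator).** A $B$-bit estimator has a state $S_t$ with at most $2^B$ values. The state $S_t$ is any measurable function of $t$, $S_{t-1}$, $(X_t,Y_t)$ and fresh randomness. The output is a possibly randomized function of $S_N$. Let $\mathcal R(N,\Delta,B)$ be the infimum, over these estimators, of the worst-case MSE on $\mathcal P(\Delta)$.

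For our algorithm a word has $O(\log N)$ bits. Word arithmetic, drawing a random word, and evaluating a fixed smooth function to word precision have unit cost.

We first attach labels. Toss a fair coin $A_t\in\{0,1\}$, and put $Z_t=X_t$ if $A_t=1$ and $Z_t=Y_t$ otherwise. Then $Z_t\sim\mu_t=(P_t+Q_t)/2$, and $\mathbb E[A_t\mid Z_t]=p_t(Z_t)$ with $p_t=r_t/(1+r_t)$. Write $\mu=\mu_N$ and $p=p_N$. Let $\phi$ be a smooth function on $\mathbb R$ equal to $2(1-u)g(u/(1-u))$ on $[\frac1{K+1},\frac K{K+1}]$. Then $\theta=\int\phi(p)\,d\mu$.

Fix $\kappa\in(0,1/2]$ with $\kappa<2s/d$, and a positive integer $T$ with $2/T\le\min(1,2s/d)-\kappa$. Put $J=T+1$ and $c_0=8(T+1)(J+1)$. Define
$$
F_a(u)=\phi(u)+\phi'(u)(a-u),\qquad
\Psi(a;u_0,\dots,u_J)=\sum_{q=0}^J\frac{F_a^{(q)}(u_0)}{q!}\,U_q(u_1-u_0,\dots,u_J-u_0).
$$
Here $U_q$ is the average of all products of $q$ distinct arguments, and $U_0=1$. Note that $\Psi(a;u,\dots,u)=F_a(u)$.

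The hash $z\mapsto\lfloor2^lz\rfloor$ divides the cube into $k_l=2^{ld}$ *cells of level $l$*, of side $h_l=2^{-l}$. The estimator takes an accuracy $\varepsilon$ and a table size $m$, which we round down to a power of $2^d$. Let $L=\lceil\log_2(1/\varepsilon)/(2s)\rceil$. For $1\le l\le L$ set
$$
\rho_l=\frac1{l^2}+\frac1{(L+1-l)^2}+\frac1L,\qquad
n_l=\Big\lfloor\frac{\rho_l}5\min\Big(N,\frac{\varepsilon}{\Delta h_l^s}\Big)\Big\rfloor,
$$
$$
m_l=\min(m,k_{l-1}),\qquad
w_l=\min\big(\lceil k_lh_l^{-2s}\rceil,\lfloor n_l/c_0\rfloor\big).
$$
Call level $l$ *full* if $w_l=\lceil k_lh_l^{-2s}\rceil$, and *short* otherwise. A *window* is a block of consecutive observations. Different windows are disjoint.

**Definition (Local fit).** Let $\mathbf b(z)\in\mathbb Z^{d_s}$ list the monomials of degree less than $s$ in the coordinates of $\lfloor2^{L\lceil s\rceil}z\rfloor$. Given a set $E$ and a window, let sums run over the observations of the window with $Z_t\in E$. Let $(a_t(z))_t$ be the solution of least Euclidean norm of
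$$
\sum_t a_t(z)\mathbf b(Z_t)=\mathbf b(z).
$$
The *leverage* is $\lambda(z)=\sum_ta_t(z)^2$, or $\infty$ if there is no solution. If $\lambda(z)\le1$, the *fit* $u(z)$ is $\sum_ta_t(z)A_t$ clipped to $[-1,2]$. Otherwise $u(z)=1/2$.

A fit is stored as $G=\sum\mathbf b(Z_t)\mathbf b(Z_t)^\top$ and $y=\sum A_t\mathbf b(Z_t)$. If $Gx=\mathbf b(z)$, the leverage is $x^\top\mathbf b(z)$ and the unclipped fit is $x^\top y$.

**Definition (Rule of level $j$).** Let $\mathcal S$ be a union of cells of level $j$. We define a function $\psi_j(z,a)$ for $z\in\mathcal S$, starting with $\psi_0=0$.

If $j$ is full, use one window of length $w_j$ to form a fit $u$ on each level-$j$ cell of $\mathcal S$. Put $\psi_j(z,a)=F_a(u(z))$.

If $j$ is short, start with $E_0=\mathcal S$ and perform stages $\nu=0,\dots,T$. Stage $0$ uses the cells of level $j$. Stage $\nu\ge1$ uses those of level $\lfloor(1-\nu/T)\log_2(m_j)/d\rfloor$. In stage $\nu$:

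- Use $J+1$ new windows of length $w_j$ to form fits $u_0,\dots,u_J$ on $E_\nu\cap C$, for each cell $C$.
- *Accept* $z\in E_\nu$ if all its $J+1$ leverages are at most $\tau_j=m_j^{-1/T}$. In that case put $\psi_j(z,a)=\Psi(a;u_0(z),\dots,u_J(z))$.
- Let $E_{\nu+1}$ be the rest of $E_\nu$.

On $E_{T+1}$ put $\psi_j=0$. The stages $\nu\ge1$ handle the points at which an irregular support makes the fine fit unreliable.

**Algorithm 1 (Multilevel hash-based estimator).**

1. Skip the first $N-\sum_ln_l$ pairs.
2. For $l=L,L-1,\dots,1$, use the next $n_l$ pairs to run $\lfloor n_l/(c_0w_l)\rfloor$ rounds of the following steps.
   - In each of the $m_l$ cells of level $\log_2(m_l)/d$, choose one cell of level $l-1$, uniformly and independently. Let $\mathcal S$ be their union, and clear the tables. Spread this work over $w_l$ discarded pairs.
   - Form the rules $\psi_{l-1}$ and $\psi_l$ on $\mathcal S$.
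   - On a new *test window* of length $w_l$, compute
$$
\frac{k_{l-1}}{m_lw_l}\sum_t\mathbf 1\{Z_t\in\mathcal S\}\,(\psi_l-\psi_{l-1})(Z_t,A_t).\tag{1}
$$
3. Average (1) over the rounds of each level, and output the sum $\widehat D$ of these averages.

**Theorem 2.1.** Let $\max(N^{-1/2},\Delta^{1/3})\le\varepsilon\le1$, and put $k=\varepsilon^{-d/(2s)}$ and $n=\min(N,\sqrt\varepsilon/\Delta)$. Suppose that
$$
k/n\le\varepsilon\,\min(m,k)^\kappa .\tag{2}
$$
If $s\in\{d/3,d/2\}$, suppose also that $m\ge\log^3N$. Then $\mathbb E(\widehat D-\theta)^2\lesssim\varepsilon^2$ uniformly on $\mathcal P(\Delta)$. The algorithm uses $O(m)$ words, and $O(1)$ operations per pair in the worst case.

When $\varepsilon$ exceeds a small constant, we simply take $\widehat D=0$. The next theorem is our main result.

**Theorem 2.2.** Let $s>d/4$ and $g''(1)>0$. Let $N$ be sufficiently large, and let $B\ge C\log N$ for a suitable constant $C$. If $s\in\{d/3,d/2\}$, let $B\ge C\log^4N$. With $m=B/\log N$,
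$$
\mathcal R(N,\Delta,B)\asymp\frac1N+\Delta^{2/3}+\Big(\frac1{N^2m}\Big)^{\frac{2s}{2s+d}}+\Big(\frac{\Delta^2}m\Big)^{\frac{2s}{3s+d}}.\tag{3}
$$
Algorithm 1 attains this rate. The lower bound holds even if every $Q_t$ is known to be uniform on the cube.

**Corollary 2.3.** Let $g''(1)>0$ and $s\notin\{d/3,d/2\}$.

(a) If $s>d/4$ and $\Delta=0$, the number of bits necessary and sufficient for MSE $O(1/N)$ is of order $(1+N^{d/(2s)-1})\log N$.

(b) If $s>d/4$ and $\Delta=1/N$, the number of bits necessary and sufficient for MSE $O(\Delta^{2/3})$ is of order $(1+N^{d/(3s)-1})\log N$.

(c) If $d/5<s\le d/4$ and $\Delta=1/N$, Algorithm 1 attains the optimal MSE $O(\Delta^{2/3})$ with $O(N^{d/(6s)})$ words.

**Remark 2.** Part (b) cannot be obtained by running a stationary estimator on the usual window of the last $O(\Delta^{-2/3})$ pairs. By part (a), such a method needs polynomial memory for $d/3<s<d/2$, where Algorithm 1 needs $O(1)$ words. For $d/4<s<d/3$ it needs more memory than Algorithm 1 by a factor of order $\Delta^{-1/3}$.

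## 3 Online Divergence Estimation

Algorithm 1 produces an estimate at a prescribed time. Two modifications keep an estimate available at all times.

For a stationary stream, run Algorithm 1 afresh on each block of times $(2^i,2^{i+1}]$, and report the last completed output.

For a drifting stream, choose the parameters for the horizon $N_0=\lfloor1/\Delta\rfloor$ and run the levels in parallel. Level $l$ repeats its task on successive blocks of $n_l$ pairs. Report the sum of the last completed averages of the levels.

**Theorem 3.1.** Let $s>d/4$ and $s\notin\{d/3,d/2\}$.

(a) If $\Delta=0$, the first scheme has MSE $O(1/N)$ at every time $N$. It uses $O(1+N^{d/(2s)-1})$ words and $O(1)$ worst-case time per pair.

(b) If $0<\Delta\le1/2$ and $m\ge1$, the second scheme estimates $D_g(P_N\|Q_N)$ at every time $N\ge N_0$ with MSE
$$
O\big(\Delta^{2/3}+(\Delta^2/m)^{2s/(3s+d)}\big).
$$
It uses $O(m\log N_0)$ words of $O(\log N_0)$ bits, and $O(\log N_0)$ time per pair.

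## 4 Proofs

Here we prove Theorem 2.1. The other results are proved in the appendices.

Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and put $\psi_*(z,a)=F_a(p(z))$. In the lemmas, all windows have length $\asymp w$. Every observation used satisfies $(N-t)\Delta\le\delta\le1$, so that
$$
e^{-\delta}\mu\le\mu_t\le e^\delta\mu,\qquad |p_t-p|\lesssim\delta\quad\mu\text{-a.e.}
$$
Let $\mathbb E^\circ$ denote expectation for the stationary stream with laws $(P_N,Q_N)$. All bounds below also apply to that stream.

**Lemma 4.1.** Let $a,p\in[0,1]$ and $u_i\in[-1,2]$. Put $e_i=u_i-p$ and $|e|=\max_{0\le i\le J}|e_i|$. Then
$$
\Psi(a;u)-F_a(p)=\sum_{q=1}^J\frac{F_a^{(q)}(p)}{q!}U_q(e_1,\dots,e_J)+O(|e|^{J+1}).\tag{4}
$$
In particular, this difference equals $\phi''(p)(a-p)U_1(e_1,\dots,e_J)+O(|e|^2)$.

**Proof.** Let $f$ be the Taylor polynomial of $F_a$ of degree $J$ at $u_0$. Consider
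$$
\sum_{q=0}^J\frac{f^{(q)}(c)}{q!}\,U_q(u_1-c,\dots,u_J-c).
$$
The derivative of $U_q$ in $c$ is $-qU_{q-1}$, so the derivative of the sum telescopes to zero. At $c=u_0$ the sum is $\Psi$. Evaluate it at $c=p$, and use $f^{(q)}(p)=F_a^{(q)}(p)+O(|e_0|^{J+1-q})$. Finally, $F_a'(p)=\phi''(p)(a-p)$. ∎

The next lemma takes the place of any condition on the support.

**Lemma 4.2.** For a fit on a fixed measurable set $E$, let $n_E$ be the number of its training points. Put $\bar\lambda=\min(\lambda,1)$ and $\gamma=1+(n_E\bar\lambda)^{1/2}$. Then
$$
\Big\|w\int_E\bar\lambda\,d\mu\Big\|_2\lesssim1,\qquad\Big\|\int_E\gamma^2d\mu\Big\|_2\lesssim\mu(E).
$$

**Proof.** Take any finite family of vectors $x_i\in\mathbb R^{d_s}$. Put $G=\sum x_ix_i^\top$ and $H_i=x_i^\top G^+x_i$. Then $\sum H_i\le d_s$ and $x_ix_i^\top\preceq H_iG$.

If we delete vectors whose $H_i$ sum to at most $1/2$, the remaining Gram matrix is at least $G/2$. Each deleted $x_i$ then has leverage at most $2H_i$ with respect to the remaining vectors. It follows that the leave-one-out leverages of any family, truncated at $1$, sum to at most $2d_s$.

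Now delete an ordered pair $i\ne j$, and multiply the truncated leverages of the two deleted vectors. Pairs with $H_i,H_j\le1/4$ contribute at most $4d_s^2$ in total. At most $4d_s$ indices have $H_i>1/4$. For each of them the sum over $j$ is at most $2d_s$, by the leave-one-out bound for the family without $x_i$. The sum over all ordered pairs is therefore at most $20d_s^2$.

Apply this to $w'+2$ i.i.d. vectors, where $w'$ is the window length. By exchangeability, the expected product of the truncated leverages of two fresh vectors with respect to the other $w'$ is at most $20d_s^2/w'^2$.

Since $\mu_t\ge\mu/e$, each $Z_t$ can be generated as a draw from $\mu$ with probability $1/e$. Keep $\mathbf b(Z_t)$ when this happens and $Z_t\in E$, and replace it by zero otherwise. The resulting vectors are i.i.d., and the replacement can only increase leverages. This proves the first bound.

Let $\Lambda=\int_E\bar\lambda\,d\mu\le\mu(E)$. Then
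$$
n_E\Lambda\le2(\mathbb En_E)\Lambda+(n_E-2\mathbb En_E)_+\,\mu(E).
$$
Since $\mathbb En_E\lesssim w\mu(E)$ and $\mathbb E\exp(n_E-2\mathbb En_E)\le1$, the second bound follows. ∎

*Censoring to $C$* replaces $(Z_t,A_t)$ by a blank symbol whenever $Z_t\notin C$. A statistic is *local to $C$* if it is a function of the censored observations.

**Lemma 4.3.** (i) Let $V_C$ be local to $C$, for $C$ in a finite family of disjoint sets. Each $V_C$ may also use its own independent randomness. Then $\operatorname{Var}\sum_CV_C\lesssim\sum_C\operatorname{Var}V_C$.

(ii) Let $V$ be local to $C$ and use $O(w)$ observations. Then
$$
|\mathbb EV-\mathbb E^\circ V|\lesssim\delta\sqrt{w\mu(C)}\,\big(\mathbb EV^2+\mathbb E^\circ V^2\big)^{1/2}.
$$

**Proof.** (i) At most six sets have $\mu(C)>1/6$, and these are handled by the triangle inequality. Take two of the other sets, with probabilities $\pi,\pi'\le1/2$ at time $t$. Let $f,f'$ be centered functions of the two censored observations at time $t$, with values $c,c'$ on the blank symbol.

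Since $(f-c)(f'-c')=0$, we have $\mathbb Eff'=-cc'$. Also $\mathbb Ef^2\ge c^2(1-\pi)/\pi$, and likewise for $f'$. The correlation is therefore at most $2\sqrt{\pi\pi'}$ in absolute value.

By Witsenhausen's theorem [19], the maximal correlation between the two coordinates of a sequence of independent pairs is the largest of the individual maximal correlations. Hence
$$
|\operatorname{Cov}(V_C,V_{C'})|\lesssim\big(\mu(C)\mu(C')\operatorname{Var}V_C\operatorname{Var}V_{C'}\big)^{1/2}.
$$
The private randomness can be averaged out without changing this covariance. Sum over $C,C'$, using Cauchy–Schwarz and $\sum\mu(C)\le1$.

(ii) On $\{Z_t\in C\}$ the likelihood ratio of the two laws is $1+O(\delta)$. Also $|\mu_t(C)-\mu(C)|\lesssim\delta\min(\mu(C),1-\mu(C))$. So the squared Hellinger distance is $O(\delta^2\mu(C))$ for one censored observation, and $O(\delta^2w\mu(C))$ for all of them. If $f,f^\circ$ are the two joint densities, apply Cauchy–Schwarz to $\int V(\sqrt f-\sqrt{f^\circ})(\sqrt f+\sqrt{f^\circ})$. ∎

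We next bound the contribution of one cell.

**Lemma 4.4.** Let $E$ be a fixed subset of a cell of side $h\ge h_L$, and suppose $\delta\lesssim h^s$. Let $u_0,\dots,u_J$ be fits on $E$, in one of two cases:

- they are all the same fit, and $E'=E$;
- they come from different windows, and $E'$ is the part of $E$ where all leverages are at most $\tau\le1$.

On a new window of length $w'$, put
$$
V=\sum_t\mathbf 1\{Z_t\in E'\}\big[\Psi(A_t;u(Z_t))-\psi_*(Z_t,A_t)\big].
$$

(i) In both cases, $\|V\|_2\lesssim1+wh^{2s}\mu(E)$.

(ii) In the second case, $|\mathbb EV|\lesssim wh^{2s}\mu(E)+\tau^{T/2}$.

(iii) In the second case, if $wh^{2s}\mu(E)\lesssim1$ and $h^{2s}\lesssim\tau$, then
$$
\mathbb EV=w'\beta_E+O\big(\delta h^sw\mu(E)+\tau^{T/2}\big).
$$
Here $|\beta_E|\lesssim h^{2s}\mu(E)$. The number $\beta_E$ does not depend on $w'$, and it depends on the stream only through $(P_N,Q_N)$.

**Proof.** Let $\mathbb E'$ denote expectation given all training locations. For one fit, at a point with $\lambda(z)\le1$, the error before clipping is $\eta+\eta'+\zeta$, where
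$$
\eta=\sum a_tp(Z_t)-p(z),\qquad\eta'=\sum a_t(p_t-p)(Z_t),\qquad\zeta=\sum a_t(A_t-p_t(Z_t)).
$$
By Taylor's theorem, $p$ is within $O(h^s)$ of a linear function of $\mathbf b$ on the cell. The rounding in $\mathbf b$ contributes only $O(h_L^s)$. The weights reproduce linear functions of $\mathbf b$, and $1+\sum|a_t|\le\gamma$. Together with Hoeffding's inequality this gives, for each fixed $q$,
$$
|\eta|\lesssim h^s\gamma,\qquad|\eta'|\lesssim\delta\gamma,\qquad\mathbb E'|\zeta|^q\lesssim\lambda^{q/2}.
$$

From now on, $\bar\lambda$ and $\gamma$ denote maxima over the fits. Lemma 4.2 still applies to them. Put $\sigma=h^s\gamma+\bar\lambda^{1/2}$ and $e_i=u_i-p$. Clipping does not increase the error, and $|e_i|\le1$ when the leverage exceeds $1$. Thus $\mathbb E'|e_i|^q\lesssim\sigma^q$ throughout $E$.

(i) Given the training data, the summands of $V$ are independent. By Lemma 4.1, their means and second moments are $O\big(\int_E(|e|^2+h^{2s})\,d\mu\big)$. Therefore
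$$
\|V\|_2\lesssim1+\Big\|w\int_E(|e|^2+h^{2s})\,d\mu\Big\|_2\lesssim1+\Big\|w\int_E\sigma^2d\mu\Big\|_2,
$$
where the second step is Minkowski's inequality under $\mathbb E'$. Now apply Lemma 4.2.

(ii) Fix $z\in E'$ and put $\bar e_i=\mathbb E'e_i$. If the error before clipping is $x$, clipping changes it by at most $(|x|-1)_+$. This is bounded both by $|\eta+\eta'|+|\zeta|^{J+1}$ and by $|x|^{J+1}$. Hence
$$
|\bar e_i|\lesssim h^s\gamma+\bar\lambda^{(J+1)/2},\qquad|\bar e_i-\eta_i|\lesssim\delta\gamma+\sigma^{J+1}.\tag{5}
$$

Let $M_t(z)$ be the mean of $\Psi-\psi_*$ given the training locations and $Z_t=z$. The function $\Psi$ is affine in each of $a,u_1,\dots,u_J$, and all its arguments are conditionally independent. We may thus replace $a,u_1,\dots,u_J$ by their means before applying (4). Since $F_p'(p)=0$, we obtain
$$
M_t(z)=\Gamma(\bar e)+O\big(\delta|\bar e|+|\bar e|^{J+1}+\mathbb E'|e_0|^{J+1}\big),\qquad
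\Gamma(x)=\sum_{q=2}^J\frac{F_p^{(q)}(p)}{q!}U_q(x).\tag{6}
$$
The error $e_0$ is bounded, so $\mathbb E'|e_0|^{J+1}\lesssim h^{2s}\gamma^2+\bar\lambda^{(J+1)/2}$. On $E'$ we have $\bar\lambda^{(J+1)/2}\le\tau^{T/2}\bar\lambda$. So (5) and (6) give $|M_t|\lesssim h^{2s}\gamma^2+\tau^{T/2}\bar\lambda$. Integrate and apply Lemma 4.2.

(iii) We claim that on $E'$,
$$
M_t=\mathbf 1\{\sigma\le1\}\,\Gamma(\eta_1,\dots,\eta_J)+O(\delta h^s\gamma^2+\sigma^{J+1}).\tag{7}
$$
If $\sigma>1$, this holds because $M_t$ is bounded. If $\sigma\le1$, it follows from (5), (6) and the bound $|\Gamma(\bar e)-\Gamma(\eta)|\lesssim(|\eta|+|\bar e-\eta|)\,|\bar e-\eta|$.

Let $n_{E,i}$ be the number of training points of fit $i$. On $E'$,
$$
\sigma^{J+1}\lesssim h^{s(J+1)}+\tau^{T/2}\bar\lambda\sum_i(1+h^{2s}n_{E,i})^{(J+1)/2}.
$$
Since $wh^{2s}\mu(E)\lesssim1$, we have $\mathbb E\exp(h^{2s}n_{E,i})\lesssim1$. Cauchy–Schwarz and Lemma 4.2 now give
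$$
w\,\mathbb E\int_{E'}\sigma^{J+1}d\mu\lesssim h^{sT}+\tau^{T/2}\lesssim\tau^{T/2}.
$$

Put $H=\int_{E'}\mathbf 1\{\sigma\le1\}\Gamma(\eta)\,d\mu$. Its integrand is $O(h^{2s}\gamma^2)$. Integrating (7) against $\mu_t=(1+O(\delta))\mu$ and summing over $t$ gives
$$
\mathbb EV=w'\,\mathbb EH+O\big(\delta h^sw\mu(E)+\tau^{T/2}\big).
$$
The statistic $H$ is local to $E$, and its $L^2$ norm is $O(h^{2s}\mu(E))$ under both $\mathbb E$ and $\mathbb E^\circ$. Since $\sqrt{w\mu(E)}\lesssim h^{-s}$, Lemma 4.3(ii) gives $|\mathbb EH-\mathbb E^\circ H|\lesssim\delta h^s\mu(E)$. Take $\beta_E=\mathbb E^\circ H$. ∎

We now check the schedule of Algorithm 1. We have $\sum\rho_l\le5$ and $\rho_j\le(1+|l-j|)^2\rho_l$. For small $\varepsilon$ we also have $n_l\gtrsim\varepsilon^{-2}/L$. Thus $\sum n_l\le N$, and for $l\ge2$ we have $n_{l-1}\asymp n_l$ and $w_l\lesssim w_{l-1}\le5w_l$. A round therefore fits into $c_0w_l$ pairs.

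The observations of level $l$ have age at most $\sum_{j\le l}n_j$. For them we may take
$$
\delta=\delta_l:=\Delta\sum_{j\le l}n_j\lesssim\rho_l\,\varepsilon h_l^{-s}\lesssim h_l^s.\tag{8}
$$
For $j\in\{l-1,l\}$, let $\Xi_{l,j}$ be expression (1) with $\psi_j-\psi_*$ in place of $\psi_l-\psi_{l-1}$. Then (1) equals $\Xi_{l,l}-\Xi_{l,l-1}$.

**Lemma 4.5.** There are numbers $\beta_j$, not depending on $l$ or on the round, with $\beta_0=-\theta$ and $|\beta_j|\lesssim h_j^{2s}$, such that the following hold. If $j=0$ or $j$ is full, then
$$
|\mathbb E\,\Xi_{l,j}-\beta_j|\lesssim\delta_lh_l^s,\qquad\operatorname{Var}\Xi_{l,j}\lesssim h_l^{4s}/m_l .
$$
If $j$ is short, then
$$
\|\Xi_{l,j}-\beta_j\|_2\lesssim\delta_lh_l^s+k_l/(n_lm_l^\kappa).
$$

**Proof.** For $j=0$, the set $\mathcal S$ is the whole cube. The claim holds because $\psi_*$ is bounded and has mean $\theta+O(\delta_1)$.

Let $j\ge1$, and write $M=m_l\asymp m_j$ and $w=w_l$. For every cell $C$ of level $j$, selected or not, let $V_C$ be the statistic of Lemma 4.4 for the full rule, or for stage $0$ of the short rule. Since $\mu(C)\le K/k_j$, we have $wh_j^{2s}\mu(C)\lesssim1$, and so $\|V_C\|_2\lesssim1$.

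Put $W_0=\sum_{C\subset\mathcal S}V_C$. Each cell is selected with probability $M/k_{l-1}$. Apply Lemma 4.3(i) to the $M$ large cells in which the selections are made. This gives
$$
\mathbb E\,\frac{k_{l-1}}{Mw}W_0=\frac1w\sum_C\mathbb EV_C,\qquad\operatorname{Var}W_0\lesssim M.\tag{9}
$$

*Full levels.* Here $k_j/w\asymp h_j^{2s}$, so (9) gives the variance bound. Put $\beta_j=w^{-1}\sum_C\mathbb E^\circ V_C$. This does not depend on the length of the test window, and it is $O(h_j^{2s})$. By Lemma 4.3(ii),
$$
|\mathbb E\,\Xi_{l,j}-\beta_j|\lesssim\frac{k_j}w\,\delta_l\sqrt{w/k_j}\asymp\delta_lh_l^s .
$$

*Short levels.* Here $w\asymp n_l$, $\tau_j^{T/2}\asymp M^{-1/2}$ and $h_j^{2s}\le\tau_j$. Put $\beta_j=\sum_C\beta_C$, with $\beta_C$ from Lemma 4.4(iii). By (9),
$$
\Big\|\frac{k_{l-1}}{Mw}W_0-\beta_j\Big\|_2\lesssim\delta_lh_l^s+\frac{k_l}{w\sqrt M}.
$$
For $1\le\nu\le T$, let $W_\nu$ be the sum of $\psi_j-\psi_*$ over the test points accepted at stage $\nu$. Let $W_{T+1}$ be the sum over the test points in $E_{T+1}$. It remains to show that $\|W_\nu\|_2\lesssim M^{1-\kappa}$ for $\nu\ge1$.

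Given $\mathcal S$ and the earlier stages, the set $E_\nu$ is fixed. It meets $O(M^{1-\nu/T})$ cells of stage $\nu$. Every point rejected at this stage has $\bar\lambda\ge\tau_j$. Markov's inequality and Lemma 4.2 give
$$
\|w\mu(E_{\nu+1})\|_2\lesssim M^{1-\nu/T+1/T},\qquad0\le\nu\le T.\tag{10}
$$
As $\psi_*$ is bounded, this implies $\|W_{T+1}\|_2\lesssim M^{1/T}\le M^{1-\kappa}$.

For $1\le\nu\le T$, let $h$ be the side of the cells of stage $\nu$, and put $G_\nu=wh^{2s}\mu(E_\nu)$. Condition again on $\mathcal S$ and the earlier stages. By Lemmas 4.3(i) and 4.4(i), the variance of $W_\nu$ is $O(M+G_\nu^2)$. By Lemma 4.4(ii), its mean is $O(G_\nu+\sqrt M)$. Finally $h^{-d}\asymp M^{1-\nu/T}$, so (10) and the choice of $T$ give
$$
\|G_\nu\|_2\lesssim M^{(1-2s/d)(1-\nu/T)+2/T}\le M^{1-\kappa}.\qquad∎
$$

**Proof of Theorem 2.1.** We have $\sum_l(\beta_l-\beta_{l-1})=\theta+O(\varepsilon)$. Level $l$ averages $\asymp n_l/w_l$ independent rounds, and $w_l\lesssim k_lh_l^{-2s}$. Lemma 4.5 and the triangle inequality give
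$$
\|\widehat D-\theta\|_2\lesssim\varepsilon+\sum_l\delta_lh_l^s+\sum_l\Big(\frac{k_lh_l^{2s}}{m_ln_l}\Big)^{1/2}+\sum_l\frac{k_l}{n_lm_l^\kappa}.\tag{11}
$$
The first sum is $O(\varepsilon)$ by (8).

For the second sum,
$$
\frac{k_lh_l^{2s}}{m_ln_l}\lesssim\frac1{\rho_l}\Big[\varepsilon^22^{-2sl}+\frac{2^{l(d-2s)}}{mN}+\frac{\Delta\,2^{l(d-3s)}}{m\varepsilon}\Big].
$$
Each term in the bracket is a geometric sequence in $l$. It is $O(\varepsilon^2)$ at $l=0$, and by (2) it is also $O(\varepsilon^2)$ at $l=L$. Since $\rho_l^{-1}\le\min\{l^2,(L+1-l)^2,L\}$, a nonconstant sequence contributes $O(\varepsilon)$ to (11). A constant sequence occurs only for $s\in\{d/3,d/2\}$. It contributes $O(\varepsilon L^{3/2}/\sqrt m)=O(\varepsilon)$.

For the third sum,
$$
\frac{k_l}{n_lm_l^\kappa}\lesssim\frac1{\rho_l}\big(k_lm^{-\kappa}+k_l^{1-\kappa}\big)\Big(\frac1N+\frac{\Delta h_l^s}\varepsilon\Big).
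$$
The product of the two parentheses is a sum of four geometric sequences. Each is $O(\varepsilon^2)$ at $l=0$ and, by (2), $O(\varepsilon)$ at $l=L$. Each is therefore $O(\varepsilon^{2-l/L})=O(\varepsilon2^{-2s(L-l)})$. So the third sum is also $O(\varepsilon)$, which proves the MSE bound.

It remains to count resources. A fit consists of $O(1)$ integers of $O(\log N)$ bits, and a round holds $O(m_l)$ fits. The fits on selected cells are stored in an array indexed by the large cell containing them. The later stages use at most $m_l$ cells each and are addressed directly.

Each observation thus requires $O(1)$ lookups and $O(1)$ linear systems of fixed size, which are solved exactly in rational arithmetic. The bound on the third sum gives $n_l\gtrsim k_l^{1-\kappa}/\varepsilon\gtrsim k_l$. Hence $w_l\gtrsim m_l$, and preparing a round takes $O(1)$ time per discarded pair. One accumulator holds $\widehat D$. Rounding each of its increments to precision $N^{-2}$ changes the output by $O(1/N)$. ∎

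## 5 Discussion

Table 1 compares the guarantees for the rate $O(1/N)$ on stationary data, and records which analyses allow drift.

**Table 1.** Comparison with earlier estimators ($s\ne d/2$ in the first column).

| | Algorithm 1 | Ensemble hash [1] | Second order [3] | Local polynomial [7] |
|---|---|---|---|---|
| Smoothness | $s>d/4$ | $s\ge d$ | $s>d/4$ | $s>d/2$ |
| Required of | ratio | both densities | both densities | ratio |
| Support | arbitrary, bounded | arbitrary, bounded | known cube | boundary condition |
| Time per pair | $O(1)$, worst case | $O(1)$, amortized | batch | batch |
| Memory in words | $O(1+N^{d/(2s)-1})$, optimal | $O(N)$ | not studied | not studied |
| Drift | yes | no | no | no |

The results have some limits. The algorithm uses $s$, $K$ and an upper bound on $\Delta$, and its constants grow with $d$ and as $\kappa$ approaches $2s/d$. The function $g$ must be smooth, which excludes total variation. At $s=d/3$ and $s=d/2$ we have not determined the rate for fewer than $C\log^4N$ bits. We do not claim that the threshold $d/5$ in Corollary 2.3(c) is sharp.

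## 6 Conclusion

For density ratios of smoothness above $d/4$, a multilevel hashing scheme estimates smooth f-divergences with constant update time and the optimal dependence on sample size, drift and memory. Adaptation to an unknown drift, and the full trade-off for $s\le d/4$, are not settled here.

## A. Proof of Theorem 2.2

We first bound how much a small memory can retain about a sum of sparse vectors. Notation in this lemma is independent of Section 4.

**Lemma A.1.** Let $S_0,O_1,\dots,O_n$ be independent. Let $S_t$ be a function of $(t,S_{t-1},O_t)$, with at most $2^B$ values. Let $\xi_t\in[-1,1]^k$ be a centered function of $O_t$ with at most one nonzero coordinate, and suppose $\mathbb P(\xi_{t,j}\ne0)\le1/k$ for all $j$. Put
$$
W_t=\sum_{i\le t}\xi_i,\qquad V_t=\mathbb E\big\|\mathbb E[W_t\mid S_t]\big\|^2 .
$$
If $k\ge2$ and $H\ge0$ is an integer with $2^Hk\lceil4\log k\rceil\le n$, then
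$$
\sum_{t\le n}V_t\lesssim\frac{n^2}k\Big(1+\frac B{H+1}\Big).
$$

**Proof.** Outside the times $1,\dots,n$, let $O_t$ be constant, let $\xi_t=0$, and keep the state unchanged. Let $\mathcal F_t=\sigma(S_0,O_i:i\le t)$.

*Step 1: one block.* Suppose $u<u'\le t$ and $u'-u\le\ell k$, where $\ell\ge4\log k$. Put $W=W_{u'}-W_u$ and $x=\mathbb E[W\mid\mathcal F_u,S_t]$. We show that
$$
\mathbb E\|x\|^2\le4\ell\,I(O_{(u,u']};S_t\mid\mathcal F_u)+64.\tag{12}
$$
For $y\in[-1,1]^k$, the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\log\mathbb Ee^{\langle y,W\rangle}\le\ell\|y\|^2$.

Let $\mathcal D$ be the KL divergence of the law of $O_{(u,u']}$ given $(\mathcal F_u,S_t)$ from its unconditional law. Its mean is the mutual information in (12). The Donsker–Varadhan inequality gives $\langle y,x\rangle\le\mathcal D+\ell\|y\|^2$. Taking $y_j=x_j\mathbf 1\{|x_j|\le2\ell\}/(2\ell)$, we get
$$
\sum_jx_j^2\,\mathbf 1\{|x_j|\le2\ell\}\le4\ell\,\mathcal D .
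$$
For the remaining coordinates, $x_j^2\,\mathbf 1\{|x_j|>2\ell\}\le32e^{|x_j|/2-\ell/2}$. Jensen's inequality gives $\mathbb Ee^{|x_j|/2}\le2e^{\ell/4}$. Their total expected contribution is at most $64ke^{-\ell/4}\le64$, which proves (12).

*Step 2: increments.* Let $u<t$. Given $S_u$, the state $S_t$ is independent of $\mathcal F_u$. Hence
$$
\mathbb E[W_t\mid S_u,S_t]=\mathbb E[W_u\mid S_u]+\mathbb E[W_t-W_u\mid S_u,S_t].
$$
The two terms are orthogonal, since $\mathbb E[W_t-W_u\mid S_u]=0$. By Jensen's inequality,
$$
V_t-V_u\le\mathbb E\big\|\mathbb E[W_t-W_u\mid\mathcal F_u,S_t]\big\|^2.\tag{13}
$$

*Step 3: all time scales.* Put $t_{-1}=0$ and $t_i=2^ik\lceil4\log k\rceil$ for $0\le i\le H$. Let
$$
I_i(t)=I\big(O_{(t-t_i,\,t-t_{i-1}]};S_t\mid\mathcal F_{t-t_i}\big).
$$
By the chain rule, $\sum_iI_i(t)\le B$.

In (13) take $u=t-t_r$, and split $(u,t]$ into the blocks with $i\le r$. Enlarging the conditioning from $\mathcal F_u$ to $\mathcal F_{t-t_i}$ can only increase the $L^2$ norm of the term for block $i$. By (12) and Cauchy–Schwarz,
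$$
V_t-V_{t-t_r}\lesssim\Big(\sum_{i\le r}\sqrt{\frac{t_i}k\,(I_i(t)+1)}\Big)^2\lesssim\frac{t_r}k\sum_{i\le r}2^{(i-r)/2}(I_i(t)+1).
$$
Consequently,
$$
\sum_{r=0}^H\frac{V_t-V_{t-t_r}}{t_r}\lesssim\frac{B+H+1}k .
$$
Multiply by $2n-t$ and sum over $1\le t\le2n$. Recall that $V_t=0$ for $t\le0$. For $t\ge1$, the resulting coefficient of $V_t$ on the left is nonnegative, and it equals $H+1$ when $t\le n$. The lemma follows. ∎

Now put
$$
\varepsilon_0=\max(N^{-1/2},\Delta^{1/3}),\qquad
\varepsilon_1=(N\sqrt m)^{-\frac{2s}{2s+d}},\qquad
\varepsilon_2=(\Delta/\sqrt m)^{\frac{2s}{3s+d}},
$$
and $\varepsilon=\max(\varepsilon_0,\varepsilon_1,\varepsilon_2)$. The right side of (3) is of order $\varepsilon^2$.

**Upper bound.** Apply Theorem 2.1 with $\kappa=1/2$. Since $k\le\varepsilon^{-2}\le n$, we have $k/n\le\varepsilon\sqrt k$. The inequalities $\varepsilon\ge\varepsilon_1$ and $\varepsilon\ge\varepsilon_2$ together say that $k/n\le\varepsilon\sqrt m$. So (2) holds. Replacing $m$ by a small constant multiple makes the algorithm fit into $B$ bits, and changes $\varepsilon$ by at most a constant factor.

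For the lower bounds, let every $Q_t$ be uniform. Fix a nonzero smooth function $\chi$, compactly supported in the open cube, with $|\chi|\le1$ and $\int\chi=0$. Let $c>0$ be a sufficiently small constant.

**Lower bound when $\varepsilon=\varepsilon_0$.** Since $g''(1)>0$, there is a small $a_*>0$ such that $a\mapsto\int g(1+a\chi)$ has positive derivative on $[a_*,2a_*]$. Compare the two streams in which $P_t$ has density
$$
1+a_*\chi\qquad\text{or}\qquad1+\big(a_*+c\,(\varepsilon_0-\Delta(N-t))_+\big)\chi .
$$
Both belong to $\mathcal P(\Delta)$, and their targets differ by $\gtrsim c\varepsilon_0$. Their KL divergence is
$$
O\big(c^2\varepsilon_0^2\min(N,1+\varepsilon_0/\Delta)\big)=O(c^2).
$$
Le Cam's two-point bound gives MSE $\gtrsim\varepsilon_0^2$. This argument holds for every $s>0$ and for unlimited memory.

**Lower bound when $\varepsilon=\max(\varepsilon_1,\varepsilon_2)>\varepsilon_0$.** Let $L=\lceil\log_2(1/\varepsilon)/(2s)\rceil$. Let $\chi_1,\dots,\chi_{k_L}$ be the copies of $\chi$ rescaled to the cells of level $L$, with unchanged height. Put $a=c\sqrt\varepsilon$. For $v\in[-1,1]^{k_L}$, let $P_t$ have density
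$$
f_{t,v}=1+a_t\sum_jv_j\chi_j,\qquad a_t=\big(a-c\Delta(N-t)\big)_+ .
$$
Since $a\lesssim ch_L^s$, these streams belong to $\mathcal P(\Delta)$, and $f_{t,v}\ge1/2$.

Only the last $n=\min(N,\lceil\sqrt\varepsilon/\Delta\rceil)$ observations depend on $v$. Renumber them $1,\dots,n$. Whether $\varepsilon=\varepsilon_1$ or $\varepsilon=\varepsilon_2$, we have
$$
\varepsilon n\sqrt m\lesssim k_L.\tag{14}
$$
Also $n\ge\varepsilon^{-2}\ge N^{4s/(3s+d)}$ and $k_L\lesssim n^{d/(4s)}$. As $s>d/4$, Lemma A.1 can be used with $k=k_L$ and $H\gtrsim\log N$.

Fix $v$. Let $O_t$ consist of $(X_t,Y_t)$ and the fresh randomness at time $t$, and put
$$
\xi_t=\frac1{2a}\nabla_v\log f_{t,v}(X_t).
$$
Every cell has probability $1/k_L$, so the hypotheses of Lemma A.1 hold. Uniformly in $v$,
$$
\sum_{t\le n}V_t(v)\lesssim n^2m/k_L.\tag{15}
$$
Let $\pi_v(x)=\mathbb P_v(S_t=x)$. Then $\nabla_v\pi_v(x)=2a\,\mathbb E_v[W_t\mathbf 1\{S_t=x\}]$. Summing over the states of positive probability,
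$$
\sum_x\|\nabla_v\pi_v(x)\|^2/\pi_v(x)=4a^2V_t(v).
$$

Now let $v$ be uniform on $[-1,1]^{k_L}$. Integration by parts gives
$$
\mathbb E[v_j\pi_v(x)]=\tfrac12\,\mathbb E[(1-v_j^2)\,\partial_j\pi_v(x)].
$$
Square this, apply Cauchy–Schwarz, divide by $\mathbb E\pi_v(x)$, and sum over $j$ and $x$. The result is
$$
\mathbb E\big\|\mathbb E[v\mid S_t]\big\|^2\le a^2\,\mathbb EV_t(v).\tag{16}
$$

Let $\mathcal K_t$ be the KL divergence of the law of $S_t$ under this mixture from its law under $v=0$. Then $\mathcal K_0=0$. Under the mixture, the density of $X_t$ given $S_{t-1}$ is $f_{t,\bar v}$, where $\bar v=\mathbb E[v\mid S_{t-1}]$. Data processing, the chain rule, and the bound of KL divergence by chi-squared divergence give
$$
\mathcal K_t\le\mathcal K_{t-1}+a^2\,\mathbb E\|\bar v\|^2/k_L .
$$
By (14)–(16), $\mathcal K_n\lesssim a^4n^2m/k_L^2\lesssim c^4$. For small $c$, Pinsker's inequality shows that the two laws of the output are within $1/10$ in total variation.

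For $v=0$ the target is $g(1)$. For general $v$, Taylor's theorem and $\int\chi_j=0$ give
$$
\theta-g(1)\ge\frac{g''(1)}4\,a^2\,\frac{\|v\|^2}{k_L}\int\chi^2 .
$$
The variable $\|v\|^2/k_L$ lies in $[0,1]$ and has mean $1/3$. It is thus at least $1/6$ with probability at least $1/5$. On this event, $\theta\ge g(1)+2c'\varepsilon$ for a constant $c'>0$.

Compare the output with the threshold $g(1)+c'\varepsilon$. The probabilities of an error of at least $c'\varepsilon$ under $v=0$ and under the mixture sum to at least $1/5-1/10$. Hence $\mathcal R(N,\Delta,B)\gtrsim\varepsilon^2$. ∎

## B. Proof of Corollary 2.3

In (a), the third term of (3) is $O(1/N)$ exactly when $m\gtrsim N^{d/(2s)-1}$. In (b), the fourth term dominates the third, and it is $O(N^{-2/3})$ exactly when $m\gtrsim N^{d/(3s)-1}$. Since $\mathcal R$ is nonincreasing in $B$, it remains to show that $B\gtrsim\log N$ is necessary.

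Replacing the output by its mean given $S_N$ does not increase the MSE, so we may assume that it takes at most $2^B$ values. The targets of the stationary streams with densities $1+a\chi$, $a\in[a_*,2a_*]$, fill an interval. One of them is at distance $\gtrsim2^{-B}$ from every possible output. So the worst-case MSE is $\gtrsim4^{-B}$, as required.

For (c), take $\varepsilon=N^{-1/3}$, $m=k=N^{d/(6s)}$ and $\kappa=1-3s/d$. Then $0<\kappa<2s/d\le1/2$ and $n=N^{5/6}$, and (2) holds with equality. Optimality follows from the two-point bound in Appendix A. ∎

## C. Proof of Theorem 3.1

(a) At time $N\ge2$, the last completed block has length at least $N/4$, and the current block has length at most $N$. Apply the upper bound of Theorem 2.2 to these blocks. That bound does not use the sign of $g''(1)$.

(b) Choose $\varepsilon$ as in Appendix A, for the horizon $N_0$. Then $\varepsilon^2\asymp\Delta^{2/3}+(\Delta^2/m)^{2s/(3s+d)}$.

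At any time $N\ge N_0$, the last completed block of level $l$ consists of observations of age at most $2n_l\le N_0$. So the bounds in (8) hold with $\delta_l=2\Delta n_l$, and Lemma 4.5 applies with reference laws $(P_N,Q_N)$. Inequality (11) does not use independence between levels, so the MSE is again $O(\varepsilon^2)$.

Running the levels in parallel multiplies the memory and the update time by $L=O(\log N_0)$. ∎
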